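# The Energy Cost of Secrecy Against a Strong Eavesdropper: A Second Round Trip Reduces It from Linear to at Most Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret-key agreement over two orthogonal Gaussian links with no public channel. The gains are constant and known, all noises are independent, and a passive eavesdropper has $\kappa$ times the users' signal-to-noise ratio (SNR) on each link. As $\kappa\to\infty$, the least energy per secret nat with one round trip is $(2+o(1))\kappa$. This limit applies to secret-message transmission by echoing encrypted probes (STEEP). We construct a scheme with two round trips that needs only $O(\sqrt\kappa)$. We also prove that $r\ge2$ alternating transmissions need at least $\kappa^{1/(r-1)}/16$, and that unlimited interaction needs $\Omega(\sqrt{\log\kappa})$. The exact growth beyond one round trip remains open. For fixed positive user SNRs, we determine the secret-key capacity to first order as the eavesdropper becomes strong. It equals the capacity with unlimited public discussion, which one round trip cannot approach.

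## I. Introduction

One-way transmission over a Gaussian wiretap channel gives no secrecy when Eve's channel is stronger than Bob's [2], [3]. Maurer [4] and Ahlswede and Csiszár [5] showed that public discussion removes this obstacle. Hua [1] evaluated their bounds (MAC's bounds) for probing a single-input and single-output (SISO) channel. For a real channel with constant gain, the bounds meet at

$$
\xi=\tfrac12\log\Big(1+\frac{\mathtt{SNR}_{B,A}}{1+\mathtt{SNR}_{E,A}}\Big) \tag{1}
$$

per probe, where $\mathtt{SNR}_{B,A}$ and $\mathtt{SNR}_{E,A}$ are Bob's and Eve's SNRs. Hua's STEEP approaches (1) in one round trip when the return channel is nearly noiseless. An earlier Gaussian round-trip scheme is in [6]. Finite return power is treated in [7], [8].

In practice the discussion consumes energy and travels over the same noisy links as the probes. We ask what secrecy costs when every transmission is counted, and whether one round trip is still enough.

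The closest prior work is that of Ahmadi and Safavi-Naini [9]. For a pair of discrete broadcast channels, they give a lower bound using one round trip and an upper bound valid for any number of rounds. The two agree for degraded channels. Other two-way bounds appear in [10], [11]. Energy per secret bit has been studied for other models in [14], [15].

Let $\mathsf E_r(\kappa)$ be the least energy per secret nat with $r$ alternating transmissions, when Eve's SNR is $\kappa$ times the users' SNR on both links. Rate-limited reconciliation [9], [12] gives $\mathsf E_2=O(\kappa)$, and the public-discussion bound gives $\mathsf E_\infty\ge2$. We know of no earlier improvement of either order. For orthogonal links with independent noises and large $\kappa$, we prove

$$
\mathsf E_2=(2+o(1))\kappa,\qquad \mathsf E_4=O(\sqrt\kappa),\qquad
\mathsf E_r\ge\tfrac1{16}\kappa^{1/(r-1)},\qquad \mathsf E_\infty=\Omega(\sqrt{\log\kappa}).
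$$

Thus a second round trip saves an unbounded factor, while no amount of interaction keeps the cost bounded.

Unlike the discussion in [9], [12], [13], most of the discussion in our scheme is never decoded. Alice hears Bob's echo only faintly. This is enough for her to disclose her probes while masking the one linear combination that matters for secrecy.

Section II gives the model, and Section III presents the scheme. Section IV shows that, at fixed user SNRs, a variant attains (1) in both directions to first order. Sections V and VI prove the converses.

## II. Two-Way SISO Channel Without a Public Channel

When Alice sends $x_A$, or Bob sends $x_B$, the other user and Eve receive

$$
y_B=x_A+w_B,\quad e_A=x_A+\sqrt{t_A}\,v_A,\qquad
y_A=x_B+w_A,\quad e_B=x_B+\sqrt{t_B}\,v_B .
$$

All noises are independent $\mathcal N(0,1)$, and $0\le t_A,t_B<1$. Eve's SNR advantages are therefore $1/t_A$ and $1/t_B$. A multi-antenna Eve reduces to this model by matched filtering. A complex channel use counts as two real uses.

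Alice and Bob start with independent private randomness. They use each link at most $n$ times, in a predetermined order, with expected energies at most $np_A$ and $np_B$. Each input may depend on everything its sender has seen. A *transmission* is a maximal run of uses of one link, so a round trip is two transmissions.

Let $\mathcal A,\mathcal B,\mathcal E$ be the final data sets of Alice, Bob and Eve. The users output keys $K_A,K_B$ in a finite set $\mathcal K$. A rate $R$ is achievable if

$$
\tfrac1n\log|\mathcal K|\to R,\qquad \tfrac1nH(K_A|\mathcal E)\to R,\qquad \Pr\{K_A\ne K_B\}\to0 .
$$

Let $C_r$ be the capacity with at most $r$ transmissions, and $C_\infty$ the capacity without that limit. For $t_A=t_B=1/\kappa$, define

$$
\mathsf E_r(\kappa)=\inf_{p_A,p_B>0}\frac{p_A+p_B}{C_r}.
$$

Logarithms are natural. Constants in $O(\cdot)$ and $\lesssim$ are absolute unless stated otherwise. We write $\|\cdot\|_q$ for the $L^q$ norm of a scalar random variable, and we set $a=\min(p_A,1)$ and $b=\min(p_B,1)$.

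If $Z$ is any randomized function of $\mathcal E$, then

$$
H(K_A|\mathcal E)\le I(K_A;K_B|Z)+H(K_A|K_B), \tag{2}
$$

and the last term is $o(n)$ by Fano's inequality. We also use three known facts.

*One-way distillation* [5], [16]. Suppose Alice, Bob and Eve hold i.i.d. copies of $S$, $U$ and $E$, with $U$ binary. Then $I(U;S)-I(U;E)$ nats of key per copy are achievable. Bob needs to send one public message of at most $\log2$ nats per copy.

*Rate-limited Gaussian reconciliation* [12]. Put $\phi_A=p_At_A/(p_A+t_A)$. Gaussian probes of power $p_A$ and a public reply of rate $R_p$ give the key rate $\frac12\log(1+\phi_A(1-e^{-2R_p}))$. Coding the reply for the return link gives

$$
C_2\ge\tfrac12\log\Big(1+\phi_A\frac{p_B}{1+p_B}\Big). \tag{3}
$$

*The public-discussion bound* [4], [5], [9]. With $\phi_B$ defined in the same way,

$$
C_\infty\le\tfrac12\log(1+\phi_A)+\tfrac12\log(1+\phi_B)\le\tfrac12\min(t_A+t_B,\;p_A+p_B). \tag{4}
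$$

Indeed, a use of Alice's link raises $I(\mathcal A;\mathcal B|\mathcal E)$ by at most $h(y_B|e_A)-h(w_B)$. At input power $p$ this is at most $\frac12\log(1+pt_A/(p+t_A))$, which is concave and nondecreasing in $p$. The middle expression in (4) is (1) summed over the two links, and it is the capacity with free public discussion.

## III. Masked Echo at Low SNR

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $p_A,p_B,t_A>0$ and all $t_B\ge0$,*

$$
C_4\ge\frac{t_A}{4}\left[1-c_0\Big(\frac{t_A}{ab}\Big)^{1/10}\right].
$$

### A. Discussion of Theorem 1

Apply the theorem to the link with $t=\max(t_A,t_B)$. If $ab/t\to\infty$, two round trips come within a factor $4+o(1)$ of (4). Both user SNRs may tend to zero in this limit.

**Corollary 1.** $\mathsf E_4(\kappa)=O(\sqrt\kappa)$ *as $\kappa\to\infty$.*

To see this, choose $p_A,p_B\le1$ with $p_Ap_B=(2c_0)^{10}/\kappa$. Then $C_4\ge1/(8\kappa)$, and $p_A=p_B$ gives the corollary. The choice $p_A=1$ instead makes Bob's energy per secret nat independent of $\kappa$. The constants are large and have not been optimized.

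The scheme works as follows. Bob echoes a block of noisy probes $\mathbf y$ as $\mathbf f=s\mathbf y$, with a secret sign $s$. This step resembles multidimensional reconciliation [17]. The sign then depends on the probes $\mathbf x$ only through $\mathbf f^T\mathbf x$, which Alice cannot compute because the echo is too faint.

Alice now sends $\mathbf x$ again, adding a small secret multiple of the echo she received. The addition is negligible in each coordinate, but it adds coherently along $\mathbf f$. Bob measures the masked value of $\mathbf f^T\mathbf x$ and subtracts it from the bias of his sign. The remaining bias is Alice's mask. Eve cannot determine the mask, because her first observation of $\mathbf x$ was noisy.

### B. Proof of Theorem 1

Write $t=t_A$ and $\Gamma=(ab/(16t))^{1/10}$. By the choice of $c_0$, we may assume that $\Gamma$ exceeds any given absolute constant. Set

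$$
d=\lceil2\Gamma^4/b\rceil,\qquad \epsilon=\sqrt{td},\qquad \gamma=\sqrt{t/d},\qquad g=\Gamma^4d .
$$

Then $\gamma d=\epsilon$. Since $d\le4\Gamma^4/b$,

$$
\Gamma^6\epsilon^2\le a/4\le1/4. \tag{5}
$$

The following phases are applied in parallel to many independent blocks of length $d$.

*Phase 1.* Alice sends $\mathbf x\sim\mathcal N(0,\Gamma^2t\,\mathbf I_d)$. Bob receives $\mathbf y=\mathbf x+\mathbf w$, and Eve receives $\mathbf e$.

*Phase 2.* Bob draws a fair sign $s$, sets $\mathbf f=s\mathbf y$, and sends $\sqrt{b/2}\,\mathbf f$. Alice rescales her output to $\hat{\mathbf f}=\mathbf f+\sqrt{2/b}\,\mathbf w'$.

*Phase 3.* Alice draws a scalar mask $c$ with density $\Gamma^{-1}\cos^2(\pi c/(2\Gamma))$ on $[-\Gamma,\Gamma]$, and a standard normal vector $\mathbf n$. She forms

$$
\mathbf m=\mathbf x+\gamma c\,\hat{\mathbf f}+\gamma\sqrt{2(\Gamma^2-c^2)/b}\;\mathbf n
$$

and sends $\sqrt g\,\mathbf m$. Bob rescales his output to $\hat{\mathbf m}=\mathbf m+\mathbf w''/\sqrt g$.

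*Phase 4.* Bob computes $\tau=\mathbf f^T\hat{\mathbf m}$. Let $[\tau]$ be $\tau$ clipped to $[-1/\Gamma,1/\Gamma]$. He draws a bit $U\in\{\pm1\}$ with mean

$$
\frac{s-[\tau]}{1+1/\Gamma}.
$$

The users then apply one-way distillation to the copies of $(c,U)$.

The vector $\mathbf n$ makes the noise level in $\mathbf m$ independent of $c$. Specifically,

$$
\mathbf m=\mathbf x+\gamma c\,\mathbf f+\sigma\mathbf n',\qquad \sigma^2=2\gamma^2\Gamma^2/b\le t/\Gamma^2, \tag{6}
$$

where $\mathbf n'$ is standard normal and independent of $(\mathbf x,\mathbf y,\mathbf e,s,c)$. By (5), the powers in the first three phases are at most $a$, $b$ and $2g\Gamma^2t\le a$.

We give Eve the exact inputs of phases 2 and 3, so that her data per block is $E=(\mathbf e,\mathbf f,\mathbf m)$. Let

$$
\mathcal G=(E,\mathbf x,\hat{\mathbf f},c),\qquad \mu=\mathbb E\{U|\mathcal G\},\qquad \Delta=(1+1/\Gamma)\mu+\epsilon c .
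$$

**Lemma 1.** *Suppose $\epsilon\Gamma\le1/2$, $\|\Delta\|_2=O(\epsilon/\Gamma)$, and $\mathbb E\operatorname{Var}(c|E)\ge1-O(1/\Gamma)$. Then*

$$
I(U;c)-I(U;E)\ge\tfrac12\epsilon^2\big(1-O(1/\Gamma)\big).
$$

*Proof.* The left side equals $I(U;\mathcal G|E)-I(U;\mathcal G|c)$. By Pinsker's inequality and the triangle inequality,

$$
I(U;\mathcal G|E)\ge\tfrac12\|\mu-\mathbb E\{\mu|E\}\|_2^2\ge\tfrac12\epsilon^2\big(1-O(1/\Gamma)\big).
$$

For the second term, compare $U$ with a sign of mean $\mu_c=-\epsilon c/(1+1/\Gamma)$. Here $|\mu_c|\le1/2$. Relative entropy is at most $\chi^2$-divergence, so

$$
I(U;\mathcal G|c)\le\mathbb E\frac{(\mu-\mu_c)^2}{1-\mu_c^2}=O(\epsilon^2/\Gamma^2).\qquad\blacksquare
$$

#### 1) Analysis of $\Delta$

Given $(\mathbf x,\mathbf f)$, the sign $s$ is independent of the rest of $\mathcal G$. Bayes' rule gives $\mathbb E\{s|\mathcal G\}=\tanh(\mathbf f^T\mathbf x)$. Put $\zeta=\mathbf f^T\mathbf m$. By (6),

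$$
\Delta=\big(\tanh(\mathbf f^T\mathbf x)-\mathbf f^T\mathbf x\big)-\gamma c\big(\|\mathbf f\|^2-d\big)-\sigma\mathbf f^T\mathbf n'+\big(\zeta-\mathbb E\{[\tau]\,|\,\mathcal G\}\big). \tag{7}
$$

We have $\mathbf f\sim\mathcal N(0,(1+\Gamma^2t)\mathbf I_d)$ and $\mathbf f^T\mathbf x=s(\|\mathbf x\|^2+\mathbf w^T\mathbf x)$. Gaussian moment bounds, together with (5) and (6), give

$$
\|\mathbf f^T\mathbf x\|_6+\|\zeta\|_6\lesssim\Gamma\epsilon .
$$

Since $|\tanh z-z|\le z^2$, the $L^2$ norms of the first three terms in (7) are

$$
O(\Gamma^2\epsilon^2),\qquad O\big(\epsilon(\Gamma^3t+\Gamma/\sqrt d)\big),\qquad O(\sigma\sqrt d).
$$

Each of these is $O(\epsilon/\Gamma)$.

Given $\mathcal G$, the variable $\tau$ is $\mathcal N(\zeta,\nu^2)$ with $\nu^2=\|\mathbf f\|^2/g$. For standard normal $N$, the function $z\mapsto z-\mathbb E\{[z+\nu N]\}$ vanishes at zero. Its derivative is

$$
\Pr\{|z+\nu N|>1/\Gamma\}\le\Gamma^2(z^2+\nu^2).
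$$

The last term in (7) is therefore at most $\Gamma^2|\zeta|(\zeta^2+\nu^2)$ in magnitude. Its $L^2$ norm is

$$
O\big(\Gamma^3\epsilon(\Gamma^2\epsilon^2+d/g)\big)=O(\epsilon/\Gamma).
$$

Hence $\|\Delta\|_2=O(\epsilon/\Gamma)$.

#### 2) Estimation of $c$ at Eve

Revealing $(\mathbf y,s)$ to Eve can only reduce her estimation error. The density of $c$ has Fisher information $\pi^2/\Gamma^2$. The van Trees inequality [18] therefore gives

$$
\mathbb E\operatorname{Var}(c|E)\ge\frac1{\pi^2/\Gamma^2+\mathcal J}, \tag{8}
$$

where $\mathcal J$ is the mean Fisher information about $c$ in $(\mathbf y,s,\mathbf e,\mathbf m)$.

The triple $(\mathbf y,s,\mathbf e)$ is independent of $c$. Given this triple,

$$
\mathbf x\sim\mathcal N(\bar{\mathbf x},v\mathbf I_d),\qquad t/v=1+\Gamma^{-2}+t, \tag{9}
$$

where $\bar{\mathbf x}$ is the conditional mean. By (6), the law of $\mathbf m$ given the triple and $c$ is $\mathcal N(\bar{\mathbf x}+\gamma c\mathbf f,(v+\sigma^2)\mathbf I_d)$. Thus

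$$
\mathcal J\le\gamma^2\,\mathbb E\|\mathbf f\|^2/v=(1+\Gamma^2t)(1+\Gamma^{-2}+t)=1+O(\Gamma^{-2}).
$$

#### 3) Final form of the rate

By Lemma 1, each block yields $\frac12td\,(1-O(1/\Gamma))$ nats of key.

The return link has capacity at least $(b/2)\log2$. So $3/b\le d$ uses per block carry the public message reliably. Each link is used at most $2d$ times per block, which proves the theorem. $\blacksquare$

Since $6/b\le d$, the last transmission can also carry a message encrypted with the key. The same rate is therefore achievable for a secret message from Bob to Alice.

## IV. Secret-Key Capacity Against a Strong Eve

**Theorem 2.** *Fix $p_A,p_B>0$. As $(t_A,t_B)\to(0,0)$ with $t_A+t_B>0$,*

$$
C_\infty=(1+o(1))\,\frac{t_A+t_B}{2}.
$$

*The same formula holds for $C_5$, and for $C_4$ if $t_B=0$.*

### A. Discussion of Theorem 2

To first order, the links themselves replace an unlimited public channel, however small their fixed SNRs are. For example, let $t_B=0$, so that Eve sees every return symbol exactly. Alice's probes still yield $(1-o(1))$ times the rate (1).

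The scheme of Section III spends half of Alice's channel uses on phase 3. That scheme needs only *unbiased* estimates of $\mathbf f$ and $\mathbf m$, and it tolerates large variances when Eve is strong. Many coordinates can therefore share one channel use.

### B. Proof of Theorem 2

The converse is (4).

#### 1) Packing $k$ coordinates into one channel use

Let $\mathcal S\subset\mathbb R$ be finite. Assign distinct amplitudes, all within the power limit, to the vectors $\mathbf u\in\mathcal S^k$. The resulting Gaussian output densities $\varphi_{\mathbf u}$ are linearly independent. Their span therefore contains functions $\psi_{\mathbf u}$ with $\int\psi_{\mathbf u}\varphi_{\mathbf u'}=\mathbf 1\{\mathbf u=\mathbf u'\}$. Then $\sum_{\mathbf u}\mathbf u\,\psi_{\mathbf u}(y)$ is a bounded, unbiased estimate of the transmitted vector.

For each $\delta>0$, rounding and clipping give an odd quantizer $q_\delta$ with finite range and

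$$
|q_\delta(z)-z|\le\delta(1+z^2).
$$

Fix a large $\Gamma$ and an integer $k$. Let $d$ be a multiple of $k$, and again put $t=t_A$, $\epsilon=\sqrt{td}$ and $\gamma=\sqrt{t/d}$. Keep phases 1 and 4, and change the other two phases as follows.

*Phase 2.* Bob packs $q(\mathbf f)$ in groups of $k$, where $q=q_{1/\Gamma^2}$. Alice obtains $\hat{\mathbf f}$ with conditional mean $q(\mathbf f)$ and entries bounded by a constant $B$.

*Phase 3.* Alice sets $\mathbf m=\mathbf x+\gamma c\hat{\mathbf f}$ and packs $q_\delta(\mathbf m/\sqrt t)$. Bob obtains $\hat{\mathbf m}$ with conditional mean $\mathbf m'=\sqrt t\,q_\delta(\mathbf m/\sqrt t)$ and entries bounded by $B'\sqrt t$.

The constant $B$ does not depend on $\delta,d,t$, and $B'$ does not depend on $d,t$. We choose $\delta$ small, then $d\ge B^2$ large, and finally let $t\to0$. It remains to verify the assumptions of Lemma 1.

#### 2) Analysis of $\Delta$

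In place of (7), we have

$$
\Delta=\big(\tanh(\mathbf f^T\mathbf x)-\mathbf f^T\mathbf x\big)-\gamma c(\mathbf f^T\hat{\mathbf f}-d)-\mathbf f^T(\mathbf m'-\mathbf m)+\mathbb E\{\tau-[\tau]\,|\,\mathcal G\}.
$$

Note that $|\tau-[\tau]|\le\Gamma\tau^2$. With the other parameters fixed, the first and last terms have $L^2$ norms of order $t=o(\epsilon)$.

In the second term, $\mathbb E\{f_i\hat f_i\}=1+\Gamma^2t+O(\Gamma^{-2})$, and the groups are independent. The norm of this term, divided by $\epsilon$, is

$$
O\big(\Gamma^{-1}+\Gamma^3t+\Gamma B\sqrt{k/d}\big).
$$

The third term, divided by $\epsilon$, is $-d^{-1/2}\sum_if_i\rho_i$. Here $\rho_i$ is the quantization error of $m_i/\sqrt t$. Given $(c,s,\mathbf y,\hat{\mathbf f})$, the variable $m_i/\sqrt t$ is Gaussian with variance $\Gamma^2/(1+\Gamma^2t)$ and mean $\omega_i$, where

$$
|\omega_i|\le\Gamma B/\sqrt d+\Gamma^2\sqrt t\,|y_i| .
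$$

Since the quantizer is odd, the conditional mean of $\rho_i$ vanishes at $\omega_i=0$. Differentiating the Gaussian density bounds its magnitude by $C_\Gamma\delta|\omega_i|(1+\omega_i^2)$, where $C_\Gamma$ denotes constants depending only on $\Gamma$. Hence

$$
|\mathbb E\{f_i\rho_i|c,s\}|\le C_\Gamma\delta\big(B/\sqrt d+\sqrt t\big),\qquad
\mathbb E\{f_i^2\rho_i^2|c,s\}\le C_\Gamma\delta^2 .
$$

The groups are independent given $(c,s)$. The third term therefore has norm at most $\epsilon\,C_\Gamma\delta\,(B+\sqrt{td}+\sqrt k)$.

With the stated order of choices, $\|\Delta\|_2=O(\epsilon/\Gamma)$.

#### 3) Estimation of $c$ at Eve

We again use (8) and (9). Given $(\mathbf y,s,\mathbf e,c)$, the groups of $(\mathbf m-\bar{\mathbf x})/\sqrt v$ are independent. Restricting all vectors to one group, the observation is

$$
\mathbf z=\mathbf n+\gamma'c\,\hat{\mathbf f},\qquad \gamma'=\gamma/\sqrt v=O(d^{-1/2}),
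$$

where $\mathbf n$ is standard normal and independent of $\hat{\mathbf f}$. The score for $c$ is

$$
\gamma'\,\mathbb E\{\hat{\mathbf f}^T(\mathbf z-\gamma'c\hat{\mathbf f})\,|\,\mathbf z\}.
$$

The logarithm of the posterior-to-prior density ratio of $\hat{\mathbf f}$ has magnitude at most $C\gamma'(1+\|\mathbf z\|)$, with $C$ depending only on $\Gamma,B,k$. Also $\hat{\mathbf f}$ is bounded. By dominated convergence, the score divided by $\gamma'$ tends to $q(\mathbf f)^T\mathbf n$ in $L^2$ as $d\to\infty$, uniformly in $\mathbf f$, $c$ and $t$. Summing over the groups gives

$$
\mathcal J=(t/v)\big(\mathbb E\,q(f_1)^2+o(1)\big)\le1+O(\Gamma^{-2})
$$

for large $d$ and small $t$.

#### 4) Final form of the rate

Lemma 1 again gives $\frac12t_Ad\,(1-O(1/\Gamma))$ nats per block. Run an independent copy with Bob as the probing user, delayed by one transmission. Omit a copy if the corresponding $t_A$ or $t_B$ is zero.

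Together the two copies take five transmissions. They use each link at most $d(1+2/k)+3/\min(a,b)$ times per pair of blocks. Since $\Gamma$, $k$ and $d$ can be arbitrarily large, the theorem follows. $\blacksquare$

## V. Converse for a Limited Number of Transmissions

**Theorem 3.** *Let $t=\max(t_A,t_B)$. For every $r\ge2$,*

$$
C_r\le16\,t^{1/(r-1)}(p_A+p_B). \tag{10}
$$

*If $t\le1/8$, then, uniformly in $p_A$ and $p_B$,*

$$
C_2\le\frac{1+O(t)}2\max\Big\{\frac{t_Ap_B}{1+p_B},\ \frac{t_Bp_A}{1+p_A}\Big\}. \tag{11}
$$

### A. Discussion of Theorem 3

These bounds allow arbitrary probe distributions and arbitrary codes. They also bound secret-message rates, since a uniform secret message is a key.

For fixed powers, (3) and its mirror image show that (11) is asymptotically tight. If $t_B=0$, the best single round trip therefore attains a fraction $p_B/(1+p_B)+o(1)$ of the capacity in Theorem 2.

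**Corollary 2.** $\mathsf E_r(\kappa)\ge\kappa^{1/(r-1)}/16$ *for $r\ge2$, and* $\mathsf E_2(\kappa)=(2+o(1))\kappa$ *as $\kappa\to\infty$.*

The lower bounds follow from (10) and (11). For the upper bound on $\mathsf E_2$, use (3) with $p_A=\kappa^{-1/2}$ and $p_B=\kappa^{-1/4}$.

The proof compares the true law with one under which the users are conditionally independent given Eve's data, as in [20]. To bound the divergence between these laws, we apply the Gaussian transport coupling of Bai, Wu and Özgür [19] backward through the transmissions.

### B. Proof of Theorem 3

By adding idle uses, we may assume that there are exactly $r$ transmissions. Transmission $k$ has length $n_k$, input $\mathbf x_k$, expected energy $L_k$ and receiver noise $\mathbf w_k$.

Eve adds noise to her observation of this transmission to obtain

$$
\mathbf z_k=\mathbf x_k+\mathbf v_k,\qquad \mathbf v_k\sim\mathcal N(0,\lambda_k\mathbf I).
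$$

Here $\lambda_k\in(0,1)$ is at least her true noise variance. Let $\Omega_k$ consist of both users' private randomness and $\mathbf w_1,\dots,\mathbf w_{k-1}$. Define

$$
V_k=(K_A,K_B,\mathbf z_{k+1},\dots,\mathbf z_r),\qquad I_k=I(\mathbf w_k;V_k|\Omega_k).
$$

The Gaussian maximum-entropy bound gives

$$
I_k\le2\log|\mathcal K|+\sum_{j>k}\frac{n_j}2\log\Big(1+\frac{L_j}{n_j\lambda_j}\Big). \tag{12}
$$

The last sender's key is a function of $\Omega_r$. Hence $I_r=o(n)$ by Fano's inequality.

**Lemma 2.** *With $u_k=\frac{\lambda_k}{1-\lambda_k}(1-e^{-2I_k/n_k})$,*

$$
I(K_A;K_B|\mathbf z_1,\dots,\mathbf z_r)\le\sum_{k=1}^rn_k\big[u_k-\tfrac12\log(1+u_k)\big].
$$

#### 1) Proof of Lemma 2

Let $P$ be the true law. Define $Q$ by keeping the law of $\Omega_{r+1}$ and drawing the $\mathbf v_k$ independently from $\mathcal N(\lambda_k\mathbf w_k,\lambda_k(1-\lambda_k)\mathbf I)$.

Under $Q$, each receiver observes $\mathbf z_k$ plus fresh independent noise. The users' data sets are thus conditionally independent given $\mathbf z_1,\dots,\mathbf z_r$. Consequently,

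$$
I(K_A;K_B|\mathbf z_1,\dots,\mathbf z_r)\le D(P_{V_0}\|Q_{V_0}). \tag{13}
$$

Under $P$, the vector $\mathbf w_k$ has a conditional density given $(\Omega_k,V_k)$, because $I_k<\infty$. To each entry, apply its conditional distribution function given $(\Omega_k,V_k)$ and the preceding entries, followed by the normal quantile function. This gives a standard normal vector $\mathbf g_k$ that is independent of $(\Omega_k,V_k)$.

Under this conditioning, each entry of $\mathbf w_k$ is a nondecreasing function $\psi$ of the corresponding entry $G$ of $\mathbf g_k$. Integration by parts, Jensen's inequality and a change of variables give

$$
\mathbb E\{G\psi(G)\}\ge\mathbb E\psi'(G)\ge e^{\mathbb E\log\psi'(G)}=e^{h(\psi(G))-h(G)} .
$$

Averaging over the conditioning and the entries, again by Jensen's inequality, yields

$$
\mathbb E\{\mathbf g_k^T\mathbf w_k\}\ge n_ke^{-I_k/n_k}. \tag{14}
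$$

Now define a third law $\pi$. Keep the law of $\Omega_{r+1}$. For $k=r,r-1,\dots,1$, draw

$$
\mathbf v_k\sim\mathcal N\big(\sqrt{\lambda_k}\,\rho_k\mathbf g_k,\ \lambda_k(1-\rho_k^2)\mathbf I\big),\qquad \rho_k=\sqrt{\lambda_k}\,e^{-I_k/n_k}.
$$

Here $\mathbf g_k$ is the same function of $(\Omega_{k+1},V_k)$ as above.

We claim that $(\Omega_{k+1},V_k)$ has the same law under $\pi$ and $P$. This is true for $k=r$. If it is true for $k$, then under both laws $\mathbf v_k$ is $\mathcal N(0,\lambda_k\mathbf I)$ and independent of $(\Omega_k,V_k)$. Since $\mathbf x_k$ is a function of $\Omega_k$, the claim follows for $k-1$.

In particular $\pi_{V_0}=P_{V_0}$, so the right side of (13) is at most $D(\pi\|Q)$. Expand this divergence in the order $k=r,\dots,1$. The two Gaussian kernels at step $k$ have variance ratio $(1-\rho_k^2)/(1-\lambda_k)=1+u_k$. By (14), their means satisfy

$$
\frac{\mathbb E\|\sqrt{\lambda_k}\rho_k\mathbf g_k-\lambda_k\mathbf w_k\|^2}{\lambda_k(1-\lambda_k)}\le n_k\frac{\lambda_k-\rho_k^2}{1-\lambda_k}=n_ku_k .
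$$

Step $k$ therefore contributes at most $\frac{n_k}2[2u_k-\log(1+u_k)]$. $\blacksquare$

#### 2) Final form of the bounds

Zero values of $t_A$ or $t_B$ follow by taking limits, so assume that both are positive.

Let $\omega=t^{1/(r-1)}$. If $\omega>1/32$, then (10) follows from (4). Otherwise choose $\lambda_k=\omega^{r-k}$ for $k<r$, and $\lambda_r=1/2$. Then

$$
n_ku_k\le4\lambda_kI_k,\qquad \sum_{k<r}\lambda_k\le2\omega,\qquad \sum_{k<j}\lambda_k\le4\omega\lambda_j .
$$

Combine (2), Lemma 2 and (12), and use $\log(1+x)\le x$. Every achievable rate then satisfies

$$
R\le16\omega R+8\omega(p_A+p_B),
$$

which proves (10).

For (11), suppose that Alice sends first, and pad both transmissions to length $n$. Choose $\lambda_1=t_A$. Let $n\to\infty$ and then $\lambda_2\uparrow1$. This gives

$$
R\le u-\tfrac12\log(1+u)\le\frac u2\Big(1+\frac u2\Big),\qquad
u=\frac{t_A}{1-t_A}\Big(1-\frac{e^{-4R}}{1+p_B}\Big).
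$$

The last bracket is at most $\min\{1,\ p_B/(1+p_B)+4R\}$. Solving for $R$ gives the first term in (11). The case where Bob sends first is symmetric. $\blacksquare$

## VI. Converse for Unlimited Interaction

**Theorem 4.** *There are absolute constants $c_1,t_0>0$ such that, if $0<t=\max(t_A,t_B)\le t_0$, then for all $p_A,p_B$,*

$$
C_\infty\le c_1\frac{p_A+p_B}{\sqrt{\log(1/t)}} .
$$

### A. Discussion of Theorem 4

Theorem 3 becomes uninformative as $r\to\infty$. Theorem 4 covers that case.

**Corollary 3.** $\mathsf E_\infty(\kappa)\ge\sqrt{\log\kappa}/c_1$ *for $\kappa\ge1/t_0$.*

The theorem also shows that some lower limit on the user SNRs is needed to approach (4). Take $t_A=t_B=t$ and $p_A=p_B=t(\log(1/t))^{1/4}$. With free public discussion the capacity is $(1-o(1))t$. Without it, the capacity is $o(t)$.

The proof has two parts. Eve first summarizes each user's signal so well that a little more information barely improves her estimate. This is an energy-increment argument, in the spirit of the measure decompositions in [21]. We then show that, given these summaries, one user's data can be joined to the other's data from a different run at a small cost in relative entropy. This is an approximate form of the cut-and-paste property of noiseless protocols [22].

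### B. Proof of Theorem 4

We may weaken Eve so that $t_A=t_B=t$. Put $\ell=\log(1/t)$ and $L=2n(p_A+p_B)$. By (4), $\log|\mathcal K|\le L$ for large $n$. It suffices to prove, for each such protocol, that

$$
H(K_A|\mathcal E)-H(K_A|K_B)\lesssim L/\sqrt\ell. \tag{15}
$$

#### 1) Reduction to small binary steps

First clip all inputs at a level $x_{\max}$. The run changes with probability $o(x_{\max}^{-2})$, because the inputs have finite second moments. The expected energy therefore increases by $o(1)$ as $x_{\max}\to\infty$.

Next replace each use with input $x$ by $M$ steps with input $x/\sqrt M$. In a step with input $x_j$, the receiver gets a sign $y_j$ of mean $x_j$. Eve gets $z_j=x_j+\sqrt t\,v_j$, with $v_j$ standard normal.

The receiver sums the $M$ signs, adds a uniform variable on $[-1,1]$, and divides by $\sqrt M$. By the local limit theorem, the result converges in total variation to $\mathcal N(x,1)$, uniformly for bounded $x$. Eve's $M$ samples are equivalent to her original sample.

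The left side of (15) is continuous in total variation, since $\mathcal K$ is finite. It is thus enough to prove (15) for binary-step protocols with

$$
|x_j|\le t,\qquad \sum_j\mathbb Ex_j^2\le L .
$$

Let $\mathbf x_A,\mathbf v_A,\mathbf z_A$ collect the variables of the steps in which Alice sends. Include $\mathbf v_A$ in Alice's initial data, although she never uses it. Do the same for Bob.

Let $P$ be the true law. Let $P^0=P^0_{\mathcal A}\times P^0_{\mathcal B}$ be the law obtained when all received signs are fair and independent. Then $dP_{\mathcal{AB}}/dP^0=\prod_j(1+x_jy_j)$, and

$$
I(\mathcal A;\mathcal B)+D(P_{\mathcal A}\|P^0_{\mathcal A})+D(P_{\mathcal B}\|P^0_{\mathcal B})=D(P_{\mathcal{AB}}\|P^0)\le L. \tag{16}
$$

We also use the following consequence of the Gaussian maximum-entropy bound. For a standard normal vector $\mathbf v$ and any random variable $S$,

$$
\mathbb E\|\mathbb E\{\mathbf v|S\}\|^2\le2I(\mathbf v;S). \tag{17}
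$$

#### 2) Eve's summaries

Define

$$
\Phi_A(\eta)=\sup\big\{\mathbb E\|\mathbb E\{\mathbf z_A|U_A\}\|^2-\eta I(U_A;\mathbf z_A)\big\},
$$

where the supremum is over finite-valued randomized functions $U_A$ of $\mathbf z_A$. By (17), the first term is at most $2L+4tI(U_A;\mathbf z_A)$. Hence $0\le\Phi_A(\eta)\le2L$ for $\eta\ge4t$. Define $\Phi_B$ in the same way, and let $\Phi=\Phi_A+\Phi_B$.

The interval $[t^{1/4},t^{1/8}]$ contains at least a constant times $\ell$ powers of two. Since $\Phi$ is nonincreasing, one of them satisfies

$$
\Phi(\eta/2)-\Phi(\eta)\lesssim L/\ell .
$$

Fix this $\eta$. Eve generates $U_A$ and $U_B$ with independent randomization, each attaining its supremum to within $\eta L$. Put

$$
U=(U_A,U_B),\qquad I_0=I(U_A;\mathbf z_A)+I(U_B;\mathbf z_B).
$$

Evaluating the same variables at $\eta/2$ gives $\Phi(\eta/2)\ge\Phi(\eta)-2\eta L+\eta I_0/2$. Since $\eta\lesssim1/\ell$,

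$$
\eta\,(I_0+L)\lesssim L/\ell. \tag{18}
$$

Let $\hat{\mathbf x}_A=\mathbb E\{\mathbf z_A|U_A\}$ and $\hat{\mathbf x}_B=\mathbb E\{\mathbf z_B|U_B\}$. Write $\hat x_j$ for the entry that belongs to step $j$. For any $S$ jointly distributed with $(\mathbf z_A,U_A)$,

$$
\mathbb E\|\mathbb E\{\mathbf z_A|U_A,S\}-\hat{\mathbf x}_A\|^2\le\eta I(\mathbf z_A;S|U_A)+\eta L. \tag{19}
$$

For finite $S$, this holds because $(U_A,S)$ competes in the supremum. General $S$ follows by martingale convergence along finite partitions. The same inequality holds for Bob.

By (2), it remains to show that $I(K_A;K_B|U)\lesssim L/\sqrt\ell$.

#### 3) Joining two runs

Let $T=(U,K_A,K_B)$. Let $\mathcal F_j$ consist of $T$ and the receiver's data before step $j$. For a law $\nu$ of $(T,\mathcal A,\mathcal B)$, write

$$
\bar x_j=\mathbb E_\nu\{x_j|\mathcal F_j\},\qquad \beta_j=\mathbb E_\nu\{y_j|\mathcal F_j\}.
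$$

We construct a law $\pi$ under which $T\sim P_UP_{K_A|U}P_{K_B|U}$. Given $T$, its marginals are to be $P_{\mathcal A|U,K_A}$ and $P_{\mathcal B|U,K_B}$.

Draw the users' initial data independently from these marginals. At step $j$, the receiver's target marginal prescribes $\beta_j$, and the steps already constructed determine $\bar x_j$. Draw $y_j$ with mean

$$
\beta_j+(1-\beta_j^2)(x_j-\bar x_j). \tag{20}
$$

This lies in $[-1,1]$ for $t\le1/4$. Its average given $\mathcal F_j$ is $\beta_j$, so both marginals are as required. In particular, each of $(\mathcal A,U,K_A)$ and $(\mathcal B,U,K_B)$ has the same law under $\pi$ and $P$.

For $\nu\in\{P,\pi\}$, define

$$
\mathcal D(\nu)=\mathbb E_\nu D(\nu_{\mathcal{AB}|T}\|P_{\mathcal{AB}}),\qquad
\Psi(\nu)=\sum_j\mathbb E_\nu\{(x_j-\hat x_j)y_j\}-I_\nu(\mathcal A;\mathcal B|T).
$$

The keys are functions of the data sets. Therefore

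$$
\begin{aligned}
\mathcal D(P)&=I_P(T;\mathcal A,\mathcal B)=H_P(T)-H(U_A|\mathcal A)-H(U_B|\mathcal B),\\
\mathcal D(\pi)&\ge I_\pi(T;\mathcal A,\mathcal B)\ge H_\pi(T)-H(U_A|\mathcal A)-H(U_B|\mathcal B).
\end{aligned}
$$

Since $H_\pi(T)-H_P(T)=I(K_A;K_B|U)$, we obtain $I(K_A;K_B|U)\le\mathcal D(\pi)-\mathcal D(P)$.

Put $D_A(\nu)=\mathbb E_\nu D(\nu_{\mathcal A|T}\|P^0_{\mathcal A})$, and define $D_B(\nu)$ likewise. Then

$$
\mathcal D(\nu)=D_A(\nu)+D_B(\nu)+I_\nu(\mathcal A;\mathcal B|T)-\sum_j\mathbb E_\nu\log(1+x_jy_j).
$$

Convexity gives $D_A(\pi)\le D_A(P)$ and $D_B(\pi)\le D_B(P)$. Also,

$$
\log(1+x_jy_j)=x_jy_j-x_j^2/2+O(tx_j^2).
$$

The means of $x_j^2$ and of $\hat x_jy_j$ agree under the two laws. It follows that

$$
I(K_A;K_B|U)\le\Psi(P)-\Psi(\pi)+O(tL). \tag{21}
$$

#### 4) Analysis of $\Psi(P)$ and $\Psi(\pi)$

Define

$$
\Sigma_x=\max_{\nu\in\{P,\pi\}}\sum_j\mathbb E_\nu(\bar x_j-\hat x_j)^2,\qquad
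\Sigma_y=\max_{\nu\in\{P,\pi\}}\sum_j\mathbb E_\nu\beta_j^2 .
$$

Let $\Sigma_0=\sum_j\mathbb E(x_j-\hat x_j)^2$, which is the same under both laws.

Let $\mathcal S_j$ be the sender's data before step $j$. By the chain rule, $I_\nu(\mathcal A;\mathcal B|T)$ equals $\sum_jI_\nu(y_j;\mathcal S_j|\mathcal F_j)$ plus the mutual information between the initial data given $T$. The latter is zero under $\pi$. Moreover,

$$
\mathbb E_\nu\{(x_j-\hat x_j)y_j\}=\mathbb E_\nu\{(x_j-\bar x_j)y_j\}+\mathbb E_\nu\{(\bar x_j-\hat x_j)\beta_j\}.
$$

The sum over $j$ of the last term has magnitude at most $\sqrt{\Sigma_x\Sigma_y}$.

Under $P$, let $\delta_j=\mathbb E\{y_j|\mathcal F_j,\mathcal S_j\}-\beta_j$. Pinsker's inequality gives

$$
\mathbb E\{(x_j-\bar x_j)y_j\}-I(y_j;\mathcal S_j|\mathcal F_j)
\le\mathbb E\{(x_j-\bar x_j)\delta_j-\delta_j^2/2\}\le\tfrac12\mathbb E(x_j-\bar x_j)^2 .
$$

Since $\hat x_j$ is $\mathcal F_j$-measurable, under either law

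$$
\mathbb E(x_j-\bar x_j)^2=\mathbb E(x_j-\hat x_j)^2-\mathbb E(\bar x_j-\hat x_j)^2 .
$$

Hence

$$
\Psi(P)\le\tfrac12\Sigma_0+\sqrt{\Sigma_x\Sigma_y}. \tag{22}
$$

Under $\pi$, put $q_j=\mathbb E\{(1-\beta_j^2)(x_j-\bar x_j)^2\}$. By (20), $\mathbb E\{(x_j-\bar x_j)y_j\}=q_j$.

The kernel (20) has density $1+(x_j-\bar x_j)(y_j-\beta_j)$ with respect to a sign of mean $\beta_j$. This density is within $4t$ of one, so a Taylor expansion gives

$$
I_\pi(y_j;\mathcal S_j|\mathcal F_j)\le\big(\tfrac12+O(t)\big)q_j .
$$

Since $\sum_jq_j\le L$ and $|x_j-\bar x_j|\le2t$, we obtain $I_\pi(\mathcal A;\mathcal B|T)\le L$ and

$$
\Psi(\pi)\ge\tfrac12(\Sigma_0-\Sigma_x)-2t^2\Sigma_y-O(tL)-\sqrt{\Sigma_x\Sigma_y}. \tag{23}
$$

Combining (21)–(23) gives

$$
I(K_A;K_B|U)\lesssim\sqrt{\Sigma_x\Sigma_y}+\Sigma_x+t^2\Sigma_y+tL. \tag{24}
$$

#### 5) Final form of the bound

The chain rule and Pinsker's inequality give $\Sigma_y\le2D_A(P)+2D_B(P)$. By (16),

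$$
D_A(P)=I(T;\mathcal A)+D(P_{\mathcal A}\|P^0_{\mathcal A})\le I_0+3L,
$$

and the same holds for $D_B(P)$. Thus

$$
\Sigma_y\lesssim I_0+L. \tag{25}
$$

Next, under both laws,

$$
I_\nu(\mathcal A;T,\mathcal B|U_A)\le4L. \tag{26}
$$

Under $P$, the left side is at most $I(\mathcal A;\mathcal B)+2\log|\mathcal K|\le3L$. Under $\pi$, it equals

$$
I_P(\mathcal A;U_B,K_A|U_A)+I_\pi(\mathcal A;\mathcal B|T)\le3L+L .
$$

When Alice sends, $\mathcal F_j$ is a function of $(T,\mathcal B)$. Use Jensen's inequality and $\mathbf x_A=\mathbf z_A-\sqrt t\,\mathbf v_A$, followed by (17), (19) and (26):

$$
\begin{aligned}
\sum_{j:\ \text{Alice sends}}\mathbb E_\nu(\bar x_j-\hat x_j)^2
&\le2\,\mathbb E_\nu\|\mathbb E_\nu\{\mathbf z_A|T,\mathcal B\}-\hat{\mathbf x}_A\|^2+2t\,\mathbb E_\nu\|\mathbb E_\nu\{\mathbf v_A|T,\mathcal B\}\|^2\\
&\le10\eta L+4t(I_0+4L).
\end{aligned}
$$

Bob's steps satisfy the same bound. By (18) and $t\le\eta^4$, we conclude that $\Sigma_x\lesssim\eta L$. By (18) and (25), $\Sigma_y\lesssim L/(\eta\ell)$.

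Substituting these into (24) gives $I(K_A;K_B|U)\lesssim L/\sqrt\ell$. This proves (15). $\blacksquare$

## VII. Conclusion

For orthogonal Gaussian links with independent noises and a strong passive Eve, one round trip is far from optimal once the energy of the discussion is counted. Its cost per secret nat is $(2+o(1))\kappa$, while a masked echo with two round trips costs $O(\sqrt\kappa)$. At fixed user SNRs, masked echoes attain the public-discussion capacity to first order. Even with unlimited interaction, the cost diverges with $\kappa$.

The energy bounds do not match beyond one round trip. The order of $\mathsf E_4$ lies between $\kappa^{1/3}$ and $\kappa^{1/2}$, and that of $\mathsf E_\infty$ lies between $\sqrt{\log\kappa}$ and $\kappa^{1/2}$. Closing these gaps remains open.
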